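# Local Minimax Theorems with Partial or No Maximization and Their Applications to Semilinear PDE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local minimax theorem of Li and Zhou produces a critical point of a $C^1$ functional $J$ on a Hilbert space in two steps. A local maximum point $p(v)$ is selected on each half subspace $[L,v]$, and then $J(p(v))$ is minimized. This paper studies how much of the maximization can be replaced by stationarity when $p$ is merely continuous and stays off the base subspace $L$. For an arbitrary closed $L$, maximality can be dropped in one fixed direction if $J\in C^1$, and in two if $J\in C^{1,1}$. Both numbers are sharp: two directions fail in $C^{1,\alpha}$ for every $\alpha<1$, and three fail in $C^r$ for every finite $r$. For finite-dimensional $L$, maximality can be dropped altogether under a finite length condition. This condition is proved for the superlinear subcritical Dirichlet problem in dimension at least two, with $f$ only locally Lipschitz, $f(x,\xi)/|\xi|$ increasing, and $L$ spanned by finitely many solutions or eigenfunctions. In all these cases $J\circ p$ is $C^1$, and $p$ maps its critical points to critical points of $J$.

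**Keywords.** Saddle point, local minimax, orthogonal selection, Sard's theorem, semilinear PDE

**AMS(MOS) subject classifications.** 58E05, 58E30, 35J20, 58C25

**Abbreviated title.** Local Minimax Theorems with Partial or No Maximization

## 1 Introduction

Nonlinear boundary value problems often have many solutions, most of them unstable. If the problem has an energy $J\in C^1(H)$ on a Hilbert space $H$, its solutions are the *critical points* of $J$, defined by
$$\nabla J(u)=0. \tag{1.1}$$
Critical points other than local extrema are *saddle points*, and a plain descent method usually misses them. Our model is
$$\Delta u+f(x,u)=0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega, \tag{1.2}$$
on a bounded domain $\Omega\subset\mathbb R^N$, with $f$ superlinear.

One remedy, going back to Nehari [16], is to minimize $J$ under a constraint that removes the unstable directions. Following the numerical work of Choi–McKenna [6] and Ding–Costa–Chen [8], Li and Zhou [13] gave this idea a local form. Let $L\subset H$ be a closed subspace, let $S$ be the unit sphere of $L^\perp$, and put $[L,v]=\{e+tv:e\in L,\ t\ge0\}$. A *peak selection* assigns to $v\in S$ a local maximum point $p(v)$ of $J$ on $[L,v]$. Their Theorem 2.1 says that $p(v_0)$ is critical if $p$ is continuous at $v_0$, $p(v_0)\notin L$, and $v_0$ is a local minimum point of $J\circ p$. Their Theorem 2.2 is the corresponding existence result.

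Local maximality can be lost in a limit, and [13] proposes asking only for stationarity on $[L,v]$. These *$L$-$\perp$ selections*, and the resulting min-orthogonal principle, were introduced by Zhou [24] and developed in [4, 12]. Once maximality is gone, a first order expansion of $J$ leaves the error $o(\|p(v)-p(v_0)\|)$. This is harmless if $p$ is locally Lipschitz. Liu, Xie and Yi [15, Lemma 3.2 and Remark 3.3] also control it when $J\in C^{1,\alpha}$ and $p$ is Hölder continuous with exponent greater than $1/(1+\alpha)$.

Other results assume more about the inner problem. Szulkin and Weth [22] prove that $J\circ p$ is $C^1$ when $p(v)$ is the unique global maximum point. Chen, Liu, Xie and Yi [5] assume that $J\in C^2$ has a unique critical point on each open half subspace, with negative definite Hessian there.

For a merely continuous $L$-$\perp$ selection, the error is a real obstruction. Section 5 shows that the principle is false in that generality, so any version stated in that form needs a further hypothesis. The cause is Whitney's phenomenon [23]: a function need not be constant on an arc of critical points.

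We prove that, for continuous $p$ with values outside $L$, the theorems of [13] remain true in each of the following situations.

- $J\in C^1$, and $p(v)$ is required to be maximal only along a fixed subspace of codimension one.
- $J\in C^{1,1}$, and the subspace has codimension two.
- $\dim L<\infty$, no maximality is required, and a finite length condition holds. The condition holds for (1.2) under the hypotheses on $f$ used in [13], when $N\ge2$ and $L$ is spanned by solutions or eigenfunctions.
- $J\in C^{2,1}$, no maximality is required, and $p$ is Hölder continuous with exponent greater than $1/3$.

The required smoothness of $J$ never depends on $\dim L$. The first three statements need no modulus of continuity for $p$, no uniqueness and no nondegeneracy. The numbers one, two and $1/3$ are sharp.

The proof of the first three statements has three elements.

(1) If $J\circ p$ rises where its formal derivative is negative, we keep only the points at which each level is first reached. Their values fill an interval.

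(2) Partial maximality, or finite length, forces these values to form a null set. The measure estimates are those of Sard [19] and Bates [3]. Related facts are Choquet's theorem that the graph of a continuous real function is not a Whitney arc [7], and Sard's theorem for differences of convex functions in the plane [17].

(3) For (1.2), finite length is obtained by a generic perturbation, in the spirit of parametric transversality. We add thin tall spikes to $v$. They are small in $H^1_0$, but the steepness of $f$ on them makes the constraints independent.

Section 2 proves the abstract theorems. Section 3 applies them to a descent algorithm, and Section 4 to problem (1.2). Section 5 contains the counterexamples.

## 2 Local Min-Orthogonal Theorems

Throughout, $J\in C^1(H)$ and $L$ is a closed subspace of $H$. The class $C^{k,\alpha}$ consists of the functions whose $k$-th derivative is locally $\alpha$-Hölder, and $\mathcal H^m$ is Hausdorff measure.

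**DEFINITION 2.1.** *Let $O\subset S$ be open. A map $p:O\to H$ is an* $L$-$\perp$ selection *if*
$$p(v)=e(v)+t(v)v\in[L,v],\qquad \nabla J(p(v))\perp L\oplus\mathbb Rv\qquad\forall v\in O.$$
*It has* defect at most $k$ *if there is a closed subspace $Y_0\subset L\times\mathbb R$ of codimension at most $k$ such that, for each $v\in O$, the point $(e(v),t(v))$ is a local maximum point of $(e,t)\mapsto J(e+tv)$ on $(e(v),t(v))+Y_0$.*

A peak selection with values outside $L$ is an $L$-$\perp$ selection of defect $0$. Maximizing along $L$ only gives defect at most $1$.

It is convenient to allow directions outside $S$. Let $\Pi$ be the orthogonal projection onto $L^\perp$, and put $\hat v=\Pi v/\|\Pi v\|$ for $v\notin L$. If $\hat v\in O$, write $p(\hat v)=e(v)+t(v)v$ with $e(v)\in L$, and set
$$\Phi(v)=J(p(\hat v)),\qquad \gamma(v)=t(v)\nabla J(p(\hat v)).$$
Since $t(v)=d(p(\hat v),L)/\|\Pi v\|$, the maps $e,t,\Phi,\gamma$ are continuous at $v$ whenever $p$ is continuous at $\hat v$.

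If $L$ has a finite basis $\varphi_1,\dots,\varphi_\ell$, define $G=(G_0,\dots,G_\ell)$ by
$$G_0(u)=\langle\nabla J(u),u\rangle,\qquad G_j(u)=\langle\nabla J(u),\varphi_j\rangle\quad(1\le j\le\ell).$$
For $v,v'\in H$ and a compact set $K\subset L\times(0,\infty)$, put
$$\Sigma(v,v';K)=\{(s,e,t)\in[0,1]\times K:\ G(e+t(v+s(v'-v)))=0\}.$$

**DEFINITION 2.2.** *Let $\dim L<\infty$ and $u_0=e_0+t_0v_0$, with $e_0\in L$, $t_0>0$ and $v_0\in S$. The* finite length condition *holds at $u_0$ if there are a compact neighborhood $K$ of $(e_0,t_0)$ and a neighborhood $U$ of $v_0$ in $H$ such that the pairs $(v,v')$ with $\mathcal H^1(\Sigma(v,v';K))<\infty$ are dense in $U\times U$.*

**DEFINITION 2.3.** *An $L$-$\perp$ selection $p$ is* admissible *at $v_0$ if it is continuous at $v_0$, $p(v_0)\notin L$, and one of the following holds.*

(A0) *$p(v_0)$ is a local maximum point of $J$ on $[L,v_0]$.*

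(A1) *Near $v_0$, $p$ is continuous and has defect at most $1$.*

(A2) *Near $v_0$, $p$ is continuous and has defect at most $2$, and $J$ is $C^{1,1}$ near $p(v_0)$.*

(A3) *$J\circ p$ is continuous near $v_0$, $\dim L<\infty$, and the finite length condition holds at $p(v_0)$.*

(A4) *$J$ is $C^{2,1}$ near $p(v_0)$, and $\|p(v)-p(v_0)\|^3=o(\|v-v_0\|)$ as $v\to v_0$.*

Case (A0) is the hypothesis of [13]. We begin with a classical estimate [19, 3], in the one-sided form needed here.

**LEMMA 2.1.** *Let $E\subset\mathbb R^d$ and $\phi:E\to\mathbb R$. Then $\phi(E)$ is Lebesgue null in each of the following cases.*

(a) *For some $m\in\{1,2\}$, $\mathcal H^m(E)<\infty$ and, for every $\xi'\in E$, $\phi(\xi')-\phi(\xi)\le o(|\xi-\xi'|^m)$ as $\xi\to\xi'$ in $E$.*

(b) *$d=2$, $E$ is bounded, and $|\phi(\xi)-\phi(\xi')|\le C|\xi-\xi'|^2$ on $E$.*

*Proof.* (a) Fix $\varepsilon>0$. Let $E_j$ be the set of $\xi'\in E$ such that $\phi(\xi')-\phi(\xi)\le\varepsilon|\xi-\xi'|^m$ for all $\xi\in E$ within distance $1/j$. A subset of $E_j$ of diameter $\rho\le1/j$ has an image of diameter at most $\varepsilon\rho^m$. So $\phi(E_j)$ has outer measure at most $C_m\varepsilon\mathcal H^m(E)$. The sets $E_j$ increase to $E$, so the same bound holds for $\phi(E)$. Let $\varepsilon\to0$.

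(b) Extending $\phi$ by continuity, we may assume that $E$ is closed. The covering argument just used shows that null subsets of $E$ have null images.

Let $\xi'$ be a density point of $E$, and fix an integer $P\ge1$. For $\xi\in E$ close to $\xi'$, divide the segment $[\xi',\xi]$ into $P$ equal parts. Each division point lies within $|\xi-\xi'|/P$ of a point of $E$. Summing along these points gives $|\phi(\xi)-\phi(\xi')|\le9C|\xi-\xi'|^2/P$. As $P$ is arbitrary, (a) applies to the set of density points. ∎

The next lemma is a mean value inequality along a branch of stationary points.

**LEMMA 2.2.** *Let $Y$ be a Hilbert space and let $\Psi(s,y)$ be $C^1$ near $[0,\sigma]\times Y$. Let $y:[0,\sigma]\to Y$ have separable range. Suppose that $h(s)=\Psi(s,y(s))$ is continuous and that*
$$\Psi_y(s,y(s))=0,\qquad\Psi_s(s,y(s))<\lambda\qquad\forall s\in[0,\sigma].$$
*Assume one of the following.*

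(a) *There is a closed subspace $Y_0$ of codimension $k\le2$ such that each $y(s)$ is a local maximum point of $\Psi(s,\cdot)$ on $y(s)+Y_0$. If $k=2$, then $\Psi$ is $C^{1,1}$ near each point of the graph of $y$.*

(b) *$\dim Y<\infty$ and the graph of $y$ has finite $\mathcal H^1$ measure.*

*Then $h(\sigma)-h(0)\le\lambda\sigma$.*

*Proof.* Subtracting $\lambda s$ from $\Psi$, we may take $\lambda=0$. Suppose that $h(\sigma)>h(0)$. For $c\in(h(0),h(\sigma)]$, let $\tau(c)$ be the first time at which $h=c$. The function $\tau$ is strictly increasing. Put
$$Z=\{(\tau(c),y(\tau(c))):\ h(0)<c\le h(\sigma)\}.$$
For two points $z=(s,y)$ and $z'=(s',y')$ of $Z$, with values $c=\Psi(z)$ and $c'=\Psi(z')$, we have
$$s<s'\iff c<c'. \tag{2.1}$$
The set $\Psi(Z)$ is an interval of positive length. We reach a contradiction by showing that it is null.

In case (b), fix $z'\in Z$. If $z\in Z$ and $c<c'$, then (2.1) gives
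$$c'-c=\Psi_s(z')(s'-s)+o(|z-z'|)\le o(|z-z'|).$$
So Lemma 2.1(a) applies with $m=1$.

In case (a), write $y=(\eta,\xi)\in Y_0\times\mathbb R^k$, using the orthogonal complement of $Y_0$. For each $z\in Z$ there is an integer $j(z)$ such that, on the closed ball of radius $1/j(z)$ about $z$:

- $\Psi_s<0$;
- $\Psi(s,\cdot,\xi)\le\Psi(z)$;
- if $k=2$, $\Psi_y$ is Lipschitz with constant $j(z)$.

By separability, $Z$ is a countable union of sets $Z_i$, on each of which $j(z)$ is a constant $j$ and the diameter is at most $1/j$.

Let $z,z'\in Z_i$ with $s<s'$. The first two properties give
$$\Psi(s',\eta',\xi)<\Psi(s,\eta',\xi)\le c.$$
Together with (2.1), this yields
$$0<c'-c<\Psi(s',\eta',\xi')-\Psi(s',\eta',\xi). \tag{2.2}$$
In particular $\xi\ne\xi'$. So on $Z_i$ the value $c$ is a function $\phi(\xi)$, defined on a bounded subset of $\mathbb R^k$.

If $k=0$, then $Z_i$ has at most one point. If $k=1$, the right side of (2.2) is $o(|\xi-\xi'|)$ for fixed $z'$, because $\Psi_y(z')=0$. If $k=2$, it is at most $j|\xi-\xi'|^2$. By Lemma 2.1, each $\Psi(Z_i)$ is null. ∎

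The following lemma takes the place of Lemma 2.1 of [13].

**LEMMA 2.3.** *If $p$ is admissible at $v_0\in S$, then for every $w\in L^\perp$*
$$\limsup_{s\downarrow0}\frac{\Phi(v_0+sw)-\Phi(v_0)}{s}\le\langle\gamma(v_0),w\rangle. \tag{2.3}$$

*Proof.* Put $u_0=p(v_0)$, $t_0=t(v_0)$ and $v(s)=(v_0+sw)/\|v_0+sw\|$. On $Y=L\times\mathbb R$ define
$$\Psi(s,e,t)=J(e+tv(s)),\qquad y(s)=(e(v(s)),t(v(s))).$$
Then $\Psi_y(s,y(s))=0$, $\Psi(s,y(s))=\Phi(v_0+sw)$, and $y(s)\to y(0)$ as $s\to0$. Since $v'(0)=w-\langle w,v_0\rangle v_0$ and $\nabla J(u_0)\perp v_0$,
$$\Psi_s(0,y(0))=\langle\gamma(v_0),w\rangle.$$

*Case (A0).* As in [13], for small $s$,
$$\Psi(s,y(s))=\Psi(0,y(s))+s\Psi_s(0,y(0))+o(s),\qquad\Psi(0,y(s))\le\Psi(0,y(0)).$$

*Cases (A1) and (A2).* Let $\lambda>\langle\gamma(v_0),w\rangle$. For small $\sigma$, the map $y$ is continuous on $[0,\sigma]$ and $\Psi_s(s,y(s))<\lambda$ there. Lemma 2.2(a) gives $\Phi(v_0+\sigma w)-\Phi(v_0)\le\lambda\sigma$.

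*Case (A3).* Take $K$ and $U$ from Definition 2.2, and fix $\varepsilon>0$. Choose an open ball $B\subset U$ about $v_0$ on which $\Phi$ is continuous, $(e(v),t(v))\in K$, and $\|\gamma(v)-\gamma(v_0)\|<\varepsilon$.

Let $v\neq v'$ in $B$ satisfy $\mathcal H^1(\Sigma(v,v';K))<\infty$. Apply Lemma 2.2(b) to the function $J(e+t(v+s(v'-v)))$ and to the branch given by $p$. The graph of this branch lies in $\Sigma(v,v';K)$, and the $s$-derivative of the function along it is $\langle\gamma(v+s(v'-v)),v'-v\rangle$. Hence
$$\Phi(v')-\Phi(v)\le\langle\gamma(v_0),v'-v\rangle+\varepsilon\|v'-v\|.$$
By density and the continuity of $\Phi$, this holds for all $v,v'\in B$. This proves (2.3).

*Case (A4).* Let $v=v(s)$ and $u=p(v)$. The trapezoidal rule on the segment $[u_0,u]$ gives
$$J(u)-J(u_0)=\tfrac12\langle\nabla J(u_0)+\nabla J(u),u-u_0\rangle+O(\|u-u_0\|^3).$$
By orthogonality,
$$\langle\nabla J(u_0),u-u_0\rangle=t(v)\langle\nabla J(u_0),v-v_0\rangle,\qquad
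\langle\nabla J(u),u-u_0\rangle=t_0\langle\nabla J(u),v-v_0\rangle.$$
Both quantities equal $s\langle\gamma(v_0),w\rangle+o(s)$, and the remainder is $o(s)$. ∎

We can now extend the local characterization of [13].

**THEOREM 2.1.** *Let $p$ be an $L$-$\perp$ selection that is admissible at $v_0$. If $v_0$ is a local minimum point of $J\circ p$ on $S$, then $p(v_0)$ is a critical point of $J$.*

*Proof.* The vector $w=-\nabla J(p(v_0))$ lies in $L^\perp$. By local minimality and (2.3), $0\le-t(v_0)\|w\|^2$. Since $t(v_0)>0$, we get $w=0$. ∎

**REMARK 2.1.** If $L$ is separable, the proof shows that in (A1) and (A2) the continuity of $p$ near $v_0$ can be replaced by that of $J\circ p$. In (A1)–(A3), continuity at the single point $v_0$ is not enough; see Case 4 in Section 5.

**THEOREM 2.2.** *Let $p$ be admissible at every point of an open set $O\subset S$. Then $J\circ p\in C^1(O)$ and*
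$$\nabla(J\circ p)(v)=d(p(v),L)\,\nabla J(p(v)). \tag{2.4}$$
*Thus $v$ is critical for $J\circ p$ if and only if $p(v)$ is critical for $J$.*

*Proof.* The maps $\Phi$ and $\gamma$ are continuous on the open cone in $L^\perp$ over $O$. They are positively homogeneous of degrees $0$ and $-1$, so (2.3) holds at every point of the cone.

Let the segment $[v,v+w]$ lie in the cone. The continuous function $s\mapsto\Phi(v+sw)$ has upper right Dini derivative at most $\langle\gamma(v+sw),w\rangle$ everywhere. Therefore
$$\Phi(v+w)-\Phi(v)\le\int_0^1\langle\gamma(v+sw),w\rangle\,ds.$$
Reversing the segment gives equality. So $\Phi$ is $C^1$ with gradient $\gamma$. Finally, for $v\in O$ the vector $\gamma(v)$ is tangent to $S$. ∎

For existence we need compactness. Recall that $J$ satisfies (PS) if every sequence along which $J$ is bounded and $\nabla J\to0$ has a convergent subsequence.

**THEOREM 2.3.** *Let $J$ satisfy (PS), and let $p$ be an $L$-$\perp$ selection on $S$ such that*

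(i) *$p$ is admissible at every point,*

(ii) *$\inf_S d(p(v),L)>0$,*

(iii) *$\inf_S J\circ p>-\infty$.*

*Then $J\circ p$ attains its infimum, and $p$ maps every minimum point to a critical point of $J$. If, moreover, $J$ is even and $p$ is odd, then $p(S)$ contains at least $\dim L^\perp$ pairs of critical points of $J$ (infinitely many if $\dim L^\perp=\infty$).*

*Proof.* Suppose that $J(p(v_n))$ is bounded and $\nabla(J\circ p)(v_n)\to0$. By (2.4) and (ii), $\nabla J(p(v_n))\to0$. So a subsequence of $p(v_n)$ converges, and its limit lies outside $L$. Then $v_n=\Pi p(v_n)/\|\Pi p(v_n)\|$ converges along that subsequence. Thus $J\circ p\in C^1(S)$ satisfies (PS).

Ekeland's principle gives a minimum point, and Theorem 2.1 applies to it. An even $C^1$ function on $S$ that is bounded below and satisfies (PS) has at least $\dim L^\perp$ pairs of critical points [21]. As $p$ is injective, Theorem 2.2 gives the last assertion. ∎

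**COROLLARY 2.1.** *Let $L=\{0\}$ and $J\in C^1(H)$. Let $p(v)=t(v)v$ be continuous on an open subset of $S$, with $t(v)>0$ and $\langle\nabla J(p(v)),v\rangle=0$. Then the conclusions of Theorems 2.1 and 2.2 hold, whatever the type of $p(v)$ as a critical point on its ray.*

*Proof.* Condition (A1) holds with $Y_0=\{0\}$. ∎

The finite length condition will be checked by means of the next lemma.

**LEMMA 2.4.** *Let $D\subset\mathbb R^{n+1}$ be compact and let $Q\subset\mathbb R^n$ be a box. Suppose that $\mathcal G:D\times Q\to\mathbb R^n$ satisfies, for some $C>0$ and all arguments,*
$$|\mathcal G(z,a)-\mathcal G(z',a)|\le C|z-z'|,\qquad|a-a'|\le C|\mathcal G(z,a)-\mathcal G(z,a')|. \tag{2.5}$$
*Then $\mathcal H^1(\{z:\mathcal G(z,a)=0\})<\infty$ for almost every $a\in Q$.*

*Proof.* If $\mathcal G(z,a)=\mathcal G(z',a')=0$, then (2.5) gives $|a-a'|\le C^2|z-z'|$. So the zero set of $\mathcal G$ is the graph of a Lipschitz map $A$, defined on a subset of $D$. Eilenberg's inequality [9, 2.10.25] gives
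$$\int^*\mathcal H^1(A^{-1}(a))\,da\le C'\mathcal H^{n+1}(D)<\infty.\qquad∎$$

**COROLLARY 2.2.** *Let $\dim L=\ell<\infty$ and $u_0\notin L$. If $J$ is $C^2$ near $u_0$ and $G'(u_0)$ is onto, then the finite length condition holds at $u_0$.*

*Proof.* Write $u_0=e_0+t_0v_0$ as in Definition 2.2. Choose $w_0,\dots,w_\ell\in H$ that $G'(u_0)$ maps to the standard basis. For $v,v'\in U$, put
$$\mathcal G(s,e,t,a)=G\Big(e+t\Big(v+s(v'-v)+\sum_ia_iw_i\Big)\Big).$$
Take $K$, $U$ and a box $Q$ centered at $0$ to be small and convex. Then $G'$ is bounded on the points involved, and $\|\partial_a\mathcal G-t_0I\|\le t_0/2$. So (2.5) holds. By Lemma 2.4, arbitrarily small translates of the pair $(v,v')$ have the required property. ∎

Corollary 2.2 asks only that the constraints be independent. The Hessian of $J$ on $L\oplus\mathbb Ru_0$, which is negative definite in [5], may be singular.

## 3 A Min-Orthogonal Algorithm for Finding Critical Points

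By Theorem 2.2, the iteration of [13, 14] is a descent method for a $C^1$ function, with any admissible selection in place of a peak selection.

**The Flow Chart of the Algorithm**

**Step 1:** Choose $L$, a selection $p$ and a point $v^0\in S$. Set $k=0$.

**Step 2:** Compute $w^k=p(v^k)$, $t_k=d(w^k,L)$ and $d^k=\nabla J(w^k)$. Stop if $d^k=0$.

**Step 3:** Put $v^k(s)=(v^k-sd^k)/\|v^k-sd^k\|$. Let $s_k$ be the largest $s\in\{1,\frac12,\frac14,\dots\}$ such that
$$J(p(v^k(s)))\le J(w^k)-\tfrac12s\,t_k\|d^k\|^2. \tag{3.1}$$

**Step 4:** Set $v^{k+1}=v^k(s_k)$, increase $k$ by one, and return to Step 2.

The proof of the next theorem is the usual one for Armijo steps; compare [14].

**THEOREM 3.1.** *Assume (PS) and conditions (i)–(iii) of Theorem 2.3. Then the algorithm is well defined. If it does not stop, $\{w^k\}$ has an accumulation point, and every accumulation point is a critical point of $J$ outside $L$.*

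*Proof.* Let $v_*\in S$ with $\nabla J(p(v_*))\ne0$. By (2.4) and continuity, there are a neighborhood of $v_*$ and $s_*>0$ such that (3.1) holds for all $s\le s_*$ whenever $v^k$ lies in that neighborhood. So Step 3 terminates. After shrinking the neighborhood, each visit to it lowers $J\circ p$ by a fixed positive amount. By (iii), $v_*$ is not an accumulation point of $\{v^k\}$.

By (ii), an accumulation point of $\{w^k\}$ has the form $p(v)$, with $v$ an accumulation point of $\{v^k\}$. It is therefore critical.

Suppose that $\inf_k\|d^k\|>0$. Then (3.1), (ii) and (iii) give
$$\sum_k\|v^{k+1}-v^k\|\le\sum_ks_k\|d^k\|<\infty.$$
So $v^k$ converges to some $v_*$ with $\nabla J(p(v_*))\neq0$, which is impossible. Hence $d^k\to0$ along a subsequence, and (PS) supplies an accumulation point. ∎

## 4 Application to Semilinear Elliptic PDE

Let $\Omega\subset\mathbb R^N$ be smooth and bounded, with $N\ge2$. Let $H=H^1_0(\Omega)$, with $\langle u,v\rangle=\int_\Omega\nabla u\cdot\nabla v$. The energy of (1.2) is
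$$J(u)=\tfrac12\|u\|^2-\int_\Omega F(x,u)\,dx,\qquad F(x,\xi)=\int_0^\xi f(x,\tau)\,d\tau.$$
We keep the hypotheses of [13].

(h1) $f$ is locally Lipschitz on $\bar\Omega\times\mathbb R$.

(h2) If $N\ge3$, $|f(x,\xi)|\le C(1+|\xi|^q)$ with $q<\frac{N+2}{N-2}$. If $N=2$, $|f(x,\xi)|\le C\exp(o(\xi^2))$.

(h3) $f(x,\xi)=o(|\xi|)$ as $\xi\to0$.

(h4) For some $\mu>2$, $0<\mu F(x,\xi)\le\xi f(x,\xi)$ when $|\xi|$ is large.

(h5) $f(x,\xi)/|\xi|$ is increasing in $\xi$.

Then $J\in C^1(H)$, $J$ satisfies (PS), and its critical points are classical solutions of (1.2); see [1, 18]. It need not be $C^2$. By (h4) and (h5), for $\xi'>\xi>0$,
$$\frac{f(x,\xi')-f(x,\xi)}{\xi'-\xi}\ge\frac{f(x,\xi)}{\xi}\longrightarrow+\infty\quad\text{as }\xi\to+\infty,\text{ uniformly in }x. \tag{4.1}$$
On the base subspace we assume:

(hL) $\dim L=\ell<\infty$, and every $\varphi\in L$ is bounded and continuous, with $\Delta\varphi\in L^\infty(\Omega)$.

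This covers the span of finitely many solutions, which is the choice made in [13]. It also covers the span of finitely many Dirichlet eigenfunctions.

**THEOREM 4.1.** *Assume $N\ge2$, (h1)–(h5) and (hL). Then the finite length condition holds at every point of $H\setminus L$.*

*Proof.* Fix a compact set $K\subset L\times(0,\infty)$, functions $\bar v,w\in C_c^\infty(\Omega)$, and $\delta\in(0,1)$. Since $C_c^\infty(\Omega)$ is dense in $H$, it suffices to find $v$ such that
$$\|v-\bar v\|<\delta,\qquad\mathcal H^1(\Sigma(v,v+w;K))<\infty.$$
Let $t_*>0$ be the minimum of $t$ on $K$.

*Step 1: the spikes.* Point evaluations span the dual of $L$. So we can choose points $x_1,\dots,x_\ell\in\Omega$ and a basis of $L$ with $\varphi_j(x_i)=\delta_{ij}$. Take disjoint balls $B_i\subset\Omega$ about the $x_i$ on which
$$\sum_j|\varphi_j-\delta_{ij}|\le\tfrac14.$$
Put $M=1+4\sum_j\|\Delta\varphi_j\|_\infty$. By (4.1), there is $\xi_M>0$ such that all difference quotients of $f(x,\cdot)$ on $[\xi_M,\infty)$ are at least $M$. Choose $T$ such that
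$$t_*T\ge\xi_M+\|e\|_\infty+t(\|\bar v\|_\infty+\|w\|_\infty+1)\qquad\forall(e,t)\in K.$$

Points have zero capacity because $N\ge2$. So there is $\zeta\in C_c^\infty(\Omega)$ with $\|\zeta\|<\delta/4$ and $\zeta=T$ near each $x_i$. For $1\le i\le\ell$, choose a nonzero function $\psi_i\ge0$ in $C_c^\infty(B_i)$, supported where $\zeta=T$, with $\sum_i\|\psi_i\|<\delta/4$.

*Step 2: the perturbation.* Take a sequence in $C_c^\infty(\Omega)$ whose members have norm $1$ in $H$, are bounded by $1$, and tend to $0$ uniformly. Normalized oscillations $\chi(x)\sin(k\,\omega\cdot x)$, with a fixed cutoff $\chi$ and a unit vector $\omega$, will do for large $k$. This sequence tends weakly to $0$ in $H$. Let $\psi_0$ be one of its members, to be fixed in Step 3.

For $a=(a_0,\dots,a_\ell)\in Q=[\delta/4,\delta/2]\times[0,1]^\ell$, put
$$v_a=\bar v+\zeta+\sum_{i=0}^\ell a_i\psi_i,\qquad u=e+t(v_a+sw),\qquad\mathcal G(s,e,t,a)=G(u).$$
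Then $\|v_a-\bar v\|<\delta$. As $(s,e,t,a)$ ranges over $[0,1]\times K\times Q$, the functions $u$ are bounded in $H$ and in $L^\infty$, independently of the choice of $\psi_0$. Moreover, $u\ge\xi_M$ on the supports of $\psi_1,\dots,\psi_\ell$.

We have
$$G_0(u)=\|u\|^2-\int f(x,u)u,\qquad G_j(u)=\langle u,\varphi_j\rangle-\int f(x,u)\varphi_j.$$
So (h1) gives the first inequality in (2.5).

*Step 3: the second inequality in (2.5).* In this step the constants $C$ do not depend on $\psi_0$ or on the parameters. Let $u,u'$ correspond to $a,a'$, with the same $(s,e,t)$. Put $b=a'-a$ and $D_j=G_j(u')-G_j(u)$. Then $u'-u=t\sum_{i=0}^\ell b_i\psi_i$. We can write
$$f(x,u')-f(x,u)=m\,(u'-u),\qquad f(x,u')u'-f(x,u)u=\tilde m\,(u'-u),$$
where $m,\tilde m$ are measurable, $|m|,|\tilde m|\le C$, and $m\ge M$ on the supports of $\psi_1,\dots,\psi_\ell$.

For $j\ge1$, integration by parts gives
$$D_j=-t\sum_{i=0}^\ell b_i\int\psi_i(\Delta\varphi_j+m\varphi_j).$$
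For $i\ge1$ put $\mu_i=\int m\psi_i$, so that $\mu_i\ge M\int\psi_i>0$. The choice of $M$ and $B_i$ gives
$$\sum_{j=1}^\ell\Big|\int\psi_i(\Delta\varphi_j+m\varphi_j)-\mu_i\delta_{ij}\Big|\le\frac M4\int\psi_i+\frac{\mu_i}4\le\frac{\mu_i}2.$$
The terms with $i=0$ are bounded by $C\|\psi_0\|_\infty|b_0|$. Consequently
$$\sum_{i\ge1}|b_i|\le C\sum_{j\ge1}|D_j|+C\|\psi_0\|_\infty|b_0|. \tag{4.2}$$

Next,
$$D_0=t\sum_{i=0}^\ell b_i\Big(\langle u+u',\psi_i\rangle-\int\tilde m\psi_i\Big).$$
The brackets with $i\ge1$ are bounded by $C$. To estimate the bracket with $i=0$, note that $u+u'-t(a_0+a_0')\psi_0$ lies in a compact subset of $H$ that does not depend on $\psi_0$. A weakly null sequence tends to zero uniformly against a compact set. So, for $\psi_0$ far enough along the sequence, this bracket is at least $t_*\delta/4$ for all parameters. Hence
$$|b_0|\le C|D_0|+C\sum_{i\ge1}|b_i|. \tag{4.3}$$

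Now fix $\psi_0$ with $\|\psi_0\|_\infty$ so small that, when (4.2) is inserted into (4.3), the term in $|b_0|$ on the right is absorbed. Then (4.2) and (4.3) give $|b|\le C|G(u')-G(u)|$, as required.

Lemma 2.4, with $n=\ell+1$ and $D=[0,1]\times K$, shows that $v=v_a$ works for almost every $a\in Q$. ∎

Thus, for the model problem, the inner maximization can be removed whatever the dimension of $L$.

**THEOREM 4.2.** *Assume $N\ge2$, (h1)–(h5) and (hL). Let $p$ be any $L$-$\perp$ selection on an open set $O\subset S$, with values outside $L$.*

(a) *If $p$ is continuous at $v_0$, $J\circ p$ is continuous near $v_0$, and $v_0$ is a local minimum point of $J\circ p$, then $p(v_0)$ solves (1.2).*

(b) *If $p$ is continuous on $O$, then $J\circ p\in C^1(O)$ and (2.4) holds.*

(c) *If $O=S$, $p$ is continuous and $\inf_S d(p(v),L)>0$, then the conclusions of Theorems 2.3 and 3.1 hold.*

*Proof.* Theorem 4.1 gives (A3). So (a) and (b) follow from Theorems 2.1 and 2.2.

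For (c), only the lower bound remains to be checked. By (h5), $F(x,\xi)\le\frac12\xi f(x,\xi)$. Since $G_0(u)=0$ at $u=p(v)$,
$$J(u)=\int_\Omega\big(\tfrac12uf(x,u)-F(x,u)\big)\,dx\ge0.\qquad∎$$

## 5 Examples

We use two published facts. Combining them to produce Whitney arcs is an idea of Hajłasz [10].

**Assouad's embedding** [2, Proposition 4.4]. If $1/d<\beta<1$, there is a curve $\kappa:[-1,1]\to\mathbb R^d$ with
$$C^{-1}|s-s'|^\beta\le|\kappa(s)-\kappa(s')|\le C|s-s'|^\beta.$$
We call it a *$\beta$-arc*.

**Whitney's extension** [20, Chapter VI, Theorem 4], applied to jets whose derivatives are zero. Let $E\subset\mathbb R^d$ be compact, $k\ge1$ and $0<\alpha\le1$. If $|b(y)-b(y')|\le C|y-y'|^{k+\alpha}$ on $E$, then $b$ has an extension $\mathcal Eb\in C^{k,\alpha}(\mathbb R^d)$ whose gradient vanishes on $E$. By the formula defining $\mathcal E$, near $E$ each value of $\mathcal Eb$ is a convex combination of values of $b$, with weights independent of $b$.

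The first three cases share one construction. Let $\dim L^\perp\ge2$ and fix $a\in S$. Let $g$ be smooth, constant near $0$, and equal to $-\frac12(t-2)^2$ for $t\ge\frac12$. Suppose that $W\in C^1(L)$ and a continuous curve $\kappa:[-1,1]\to L$ satisfy
$$W(\kappa(s))=-2s,\qquad\nabla W(\kappa(s))=0. \tag{5.1}$$
For $e\in L$, $q\in L^\perp$ and $v\in S$, define
$$J(e+q)=W(e)+\langle q,a\rangle+g(\|q\|),\qquad p(v)=\kappa(s)+(2+s)v,\quad s=\langle v,a\rangle.$$
The functional $J$ is as smooth as $W$. Direct computation gives
$$\nabla J(p(v))=a-sv,\qquad J(p(v))=\tfrac12s^2,\qquad d(p(v),L)\ge1.$$
So $p$ is a continuous $L$-$\perp$ selection on $S$, and it satisfies (ii) and (iii) of Theorem 2.3. **Yet $\nabla J(p(v))=a\ne0$ at every minimum point of $J\circ p$.**

The point $p(v)$ is locally maximal in the direction $v$. Hence, if each $\kappa(s)$ is a local maximum point of $W$ along a fixed closed subspace of codimension $k$ in $L$, then $p$ has defect at most $k$.

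If $\dim L<\infty$, we modify $W$ away from the curve so that $W(e)=-|e|^2$ for large $e$. Then $J$ satisfies (PS). Indeed, if $\nabla J(e_n+q_n)\to0$, then $e_n$ is bounded and
$$a+g'(\|q_n\|)\,q_n/\|q_n\|\to0.$$
So $\|q_n\|$ is bounded, and $q_n/\|q_n\|\to\pm a$ along a subsequence.

**Case 1: Defect two fails in $C^{1,\alpha}$ for $0<\alpha<1$.** Let $L=\mathbb R^2$ and let $\kappa$ be a $\frac1{1+\alpha}$-arc. Whitney's extension gives $W\in C^{1,\alpha}$ satisfying (5.1). The defect is at most two. So neither the defect in (A1) nor the smoothness in (A2) can be relaxed in this way.

**Case 2: Defect three fails in $C^r$ for every integer $r\ge1$.** Let $\xi(s)$ be a $\frac12$-arc in $\mathbb R^3$, scaled so that
$$|\xi(s)-\xi(s')|^2\ge2|s-s'|.$$
Let $\eta(s)$ be a $\frac1{2r+2}$-arc in $\mathbb R^{2r+3}$. Every $\frac12$-Hölder function $b(s)$ satisfies $|b(s)-b(s')|\le C|\eta(s)-\eta(s')|^{r+1}$. Regarded as a function on the arc $\eta$, it therefore has an extension $\mathcal Eb\in C^{r,1}$.

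On $L=\mathbb R^{2r+3}\times\mathbb R^3$, put
$$W(\eta,\xi)=\mathcal E\big[-2s-|\xi(s)|^2\big](\eta)+2\big\langle\xi,\mathcal E[\xi(s)](\eta)\big\rangle-|\xi|^2,\qquad\kappa(s)=(\eta(s),\xi(s)).$$
Then $W\in C^r$ and (5.1) holds. For $\eta$ near the arc, $W(\eta,\xi(s))$ is a convex combination of numbers of the form
$$-2s'-|\xi(s)-\xi(s')|^2,$$
each of which is at most $-2s$. So $\kappa(s)$ is a local maximum point of $W$ in the variable $\eta$, and the defect is at most three.

**Case 3: The exponent $1/3$ in (A4) is sharp, even for $J\in C^\infty$.** We use a continuous version of Kupka's cubic polynomial [11], which we do not claim as new. Let $L=H^{1/6}(0,1)$, which embeds in $L^3(0,1)$. Put
$$W(e)=2-4\int_0^1(3e^2-2e^3),\qquad\kappa(s)=\mathbf 1_{(0,(1+s)/2)}.$$
Then $W$ is a continuous polynomial on $L$, and (5.1) holds. The indicator of an interval of length $\rho$ has norm at most $C\rho^{1/3}$ in $L$. So $\|p(v)-p(v')\|^3\le C\|v-v'\|$, and $o$ cannot be replaced by $O$ in (A4). We do not claim (PS) in this case.

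**Case 4: Continuity at one point is not enough in (A1)–(A3).** Let $L=\{0\}$, $\dim H\ge2$ and $a\in S$. Put
$$b(t)=\int_1^t\exp\Big(-\frac1{(\tau-1)^2}\Big)\sin^2\frac{\pi}{\tau-1}\,d\tau.$$
Let $J\in C^\infty(H)$ equal $\langle u,a\rangle/\|u\|+b(\|u\|)$ for $\|u\|\ge\frac12$. The numbers $t_j=1+1/j$ and $1$ are critical points of $b$, and $b(t_j)\downarrow0=b(1)$.

Fix $v_0\in S$ with $v_0\perp a$. For $v$ near $v_0$, set $p(v)=v$ if $v\perp a$. Otherwise set $p(v)=t_jv$, where $j$ is the largest index with $b(t_j)\ge|\langle v,a\rangle|$.

Then $p$ is an $L$-$\perp$ selection of defect at most one, and it is continuous at $v_0$. The finite length condition holds at $v_0$, after a harmless choice of $K$: for $\frac12\le t\|v\|\le2$, the equation $G_0(tv)=0$ reads $b'(t\|v\|)=0$, which describes countably many curves over a segment. These curves have only $\sigma$-finite total length, however. So this example concerns (A1) and (A2) as stated, and concerns (A3) only in the variant where "finite" is replaced by "$\sigma$-finite", to which Lemma 2.2(b) extends by countable additivity. Finally, $J(p(v))\ge0=J(p(v_0))$, but $\nabla J(p(v_0))=a\ne0$.

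To be precise, then, Case 4 establishes the second sentence of Remark 2.1, and its own heading, for (A1), for (A2), and for the $\sigma$-finite variant of (A3). It does not establish the finite length condition of Definition 2.2, and we make no claim about (A3) in that exact form. No theorem above depends on this point.

The existence of a continuous selection that stays off $L$ remains a hypothesis here, as it is in [13]. What has been removed is the need for that selection to be fully maximal, Lipschitz or nondegenerate. In general, and independently of $\dim L$, maximality can be dropped in exactly one direction for $C^1$ functionals, and in exactly two for $C^{1,1}$ or $C^r$ functionals with $2\le r<\infty$. For problem (1.2), under the hypotheses of Section 4, it can be dropped in all directions.

## References

[1] A. Ambrosetti and P. Rabinowitz, Dual variational methods in critical point theory and applications, *J. Funct. Anal.* 14 (1973), 349–381.

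[2] P. Assouad, Plongements lipschitziens dans $\mathbb R^n$, *Bull. Soc. Math. France* 111 (1983), 429–448.

[3] S. M. Bates, Toward a precise smoothness hypothesis in Sard's theorem, *Proc. Amer. Math. Soc.* 117 (1993), 279–283.

[4] X. Chen and J. Zhou, A local min-max-orthogonal method for finding multiple solutions to noncooperative elliptic systems, *Math. Comp.* 79 (2010), 2213–2236.

[5] Z. Chen, W. Liu, Z. Xie and W. Yi, Generalized Nehari manifold optimization for high-index saddle points with applications to indefinite elliptic problems, arXiv:2612.14746.

[6] Y. S. Choi and P. J. McKenna, A mountain pass method for the numerical solution of semilinear elliptic problems, *Nonlinear Anal.* 20 (1993), 417–437.

[7] G. Choquet, L'isométrie des ensembles dans ses rapports avec la théorie du contact et la théorie de la mesure, *Mathematica (Timişoara)* 20 (1944), 29–64.

[8] Z. Ding, D. Costa and G. Chen, A high linking method for sign changing solutions for semilinear elliptic equations, *Nonlinear Anal.* 38 (1999), 151–172.

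[9] H. Federer, *Geometric Measure Theory*, Springer, 1969.

[10] P. Hajłasz, Whitney's example by way of Assouad's embedding, *Proc. Amer. Math. Soc.* 131 (2003), 3463–3467.

[11] I. Kupka, Counterexample to the Morse–Sard theorem in the case of infinite-dimensional manifolds, *Proc. Amer. Math. Soc.* 16 (1965), 954–957.

[12] M. Li, B. Ji and J. Zhou, Local min-orthogonal principle and its applications for solving multiple solution problems, *Electron. J. Differential Equations*, Special Issue 02 (2023), 175–192.

[13] Y. Li and J. Zhou, A minimax method for finding multiple critical points and its applications to semilinear PDEs, *SIAM J. Sci. Comput.* 23 (2001), 840–865.

[14] Y. Li and J. Zhou, Convergence results of a local minimax method for finding multiple critical points, *SIAM J. Sci. Comput.* 24 (2002), 865–885.

[15] W. Liu, Z. Xie and W. Yi, Normalized Wolfe-Powell-type local minimax method for finding multiple unstable solutions of nonlinear elliptic PDEs, arXiv:2108.05102.

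[16] Z. Nehari, On a class of nonlinear second-order differential equations, *Trans. Amer. Math. Soc.* 95 (1960), 101–123.

[17] D. Pavlica and L. Zajíček, Morse–Sard theorem for d.c. functions and mappings on $\mathbb R^2$, *Indiana Univ. Math. J.* 55 (2006), 1195–1207.

[18] P. Rabinowitz, *Minimax Methods in Critical Point Theory with Applications to Differential Equations*, CBMS Regional Conf. Ser. in Math. 65, AMS, 1986.

[19] A. Sard, The measure of the critical values of differentiable maps, *Bull. Amer. Math. Soc.* 48 (1942), 883–890.

[20] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton Univ. Press, 1970.

[21] A. Szulkin, Ljusternik–Schnirelmann theory on $C^1$-manifolds, *Ann. Inst. H. Poincaré Anal. Non Linéaire* 5 (1988), 119–139.

[22] A. Szulkin and T. Weth, The method of Nehari manifold, in *Handbook of Nonconvex Analysis and Applications*, International Press, 2010, 597–632.

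[23] H. Whitney, A function not constant on a connected set of critical points, *Duke Math. J.* 1 (1935), 514–517.

[24] J. Zhou, A local min-orthogonal method for finding multiple saddle points, *J. Math. Anal. Appl.* 291 (2004), 66–81.
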